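# Dimension-free Nonconvex Optimization with State-dependent Markov Data: Integrability and the Number of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when nonconvex learning from state-dependent Markov data has a cost independent of the number $d$ of parameters. The goal is a model in the Euclidean unit ball that is $\epsilon$-stationary for the data it generates. The mean update need not be a gradient. We prove two classification theorems for smooth black-box models.

First, suppose the mean update backpropagates a fixed real-analytic signal $a$ through finitely many model outputs, and let $\alpha=\sum_i a_i\,dw_i$. A dimension-free algorithm exists for every $\epsilon$ if and only if $\alpha\wedge d\alpha\equiv0$. In that case $O(\epsilon^{-2})$ evaluations of the mean update suffice when $a$ has no zeros, and $e^{O(1/\epsilon)}$ suffice in general. Otherwise $(1/\epsilon)^{\Omega(d)}$ queries are necessary for small $\epsilon$.

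Second, suppose the chain is finite and its kernels lie in a known compact convex family of irreducible matrices, whose stationary laws form a set of dimension $\rho$. If the learner may randomize among models, dimension-free complexity requires exactly $\rho+1$ of them. A stable mixture of $\rho+1$ models can be found from $\tilde O(\epsilon^{-\rho-2})$ samples of one trajectory. Finding one with $\rho\ge1$ models takes $(1/\epsilon)^{\Omega(d)}$ queries for small $\epsilon$.

## 1 Introduction

A learner has a smooth, possibly nonconvex loss $F(\theta;s)$, with $\theta$ in the unit ball $\Theta\subset\mathbb R^d$. While $\theta$ is deployed, the data $s$ follow a Markov kernel $P_\theta$ with stationary law $\pi_\theta$. Stochastic gradient methods are then driven by the mean field $h$, and their rest points solve

$$
\langle h(\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta,
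\qquad h(\theta):=\mathbb E_{s\sim\pi_\theta}\nabla F(\theta;s).\tag{1}
$$

Roy, Balasubramanian and Ghadimi [RBG22] gave polynomial oracle bounds for constrained nonconvex problems with such data. Their Poisson equation identifies $h$ with the gradient of $\mathbb E_{\pi_\theta}F(\theta;s)$, which supplies a merit function. The identity holds when $\pi_\theta$ does not depend on $\theta$. It generally fails otherwise, including in strategic classification, their motivating application.

Without some structure, (1) contains Brouwer's fixed point problem and is intractable [HPV89, ACP+26]. In applications, however, the feedback mechanism is fixed and often low-dimensional, and it is the model that grows. This leads to two questions. Which feedback mechanisms allow a guarantee independent of the size of the model? When a mechanism does not, how much must the learner randomize to recover one? We answer the first question for analytic mechanisms and the second for convex families of finite chains.

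### 1.1 Motivating Example

Consider strategic classification with $n$ agents, each able to shift one scalar feature by $u$ at cost $u^2/2$. Agent $i$ receives the score $A_i(\theta)+uB_i(\theta)$, where $A_i$ and $B_i$ are outputs of a nonlinear model on the agent's fixed features. The learner pays a loss $\ell_i$ of this score. As in [LW22, RBG22], randomly selected agents take small gradient ascent steps, so for fixed $\theta$ their shifts converge to $B_i(\theta)$. Hence

$$
h=\frac1n\sum_{i=1}^n\ell_i'(A_i+B_i^2)\,(\nabla A_i+B_i\nabla B_i).\tag{2}
$$

This field has the form

$$
h(\theta)=D\Phi(\theta)^\top a(\Phi(\theta)).\tag{3}
$$

The map $\Phi=(A_i,B_i)_{i\le n}$ collects the model outputs. The *signal* $a$ is determined by the losses and the agents' behaviour, and does not depend on the model or on $d$.

### 1.2 Preliminaries and Main Contributions

Let $\Pi$ be the projection onto $\Theta$, and let $\mathcal G(\theta,v)=\theta-\Pi(\theta-v)$ be the gradient mapping. It is 1-Lipschitz in $v$, and for $\theta\in\Theta$,

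$$
\|\mathcal G(\theta,v)\|\le\|v\|,\qquad \langle v,\mathcal G(\theta,v)\rangle\ge\|\mathcal G(\theta,v)\|^2.\tag{4}
$$

For a law $q$, write $F_q(\theta)=\mathbb E_{s\sim q}F(\theta;s)$.

**Definition 1.** A point $\theta$ is *$\epsilon$-stable* if $\|\mathcal G(\theta,h(\theta))\|\le\epsilon$.

**Definition 2.** A *mixture of $J$ models* deploys $\theta^j$ with probability $p_j$, independently at each step, for $j=1,\dots,J$. Let $q$ be the stationary law of the resulting kernel $\sum_jp_jP_{\theta^j}$. The mixture is *$\epsilon$-stable* if $\|\mathcal G(\theta^j,\nabla F_q(\theta^j))\|\le\epsilon$ for every $j$.

Definition 1 is a constrained version of stationary performative stability [LW24], and is the case $J=1$ of Definition 2. If $h$ is Lipschitz, Brouwer's theorem gives an exactly stable point, and grid search finds an $\epsilon$-stable one in $(C/\epsilon)^d$ evaluations.

Our **main contributions** are as follows.

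- Theorem 2.1 classifies all real-analytic signals in (3). Dimension-free complexity is equivalent to the Frobenius condition $\alpha\wedge d\alpha\equiv0$. The algorithm assumes no Lyapunov function and succeeds even when the gradient iteration cycles. When the condition fails, grid search is optimal up to a constant factor in the exponent.
- Theorem 2.2 determines the least number of models that gives dimension-free complexity, for every compact convex family of irreducible finite kernels. It is $\rho+1$, where $\rho$ is the dimension of the set of stationary laws. For a full-dimensional family on $S$ states, this number is $S$.

| Setting | Models | Complexity for small $\epsilon$ |
|---|---|---|
| Analytic signal, $\alpha\wedge d\alpha\equiv0$, no zeros | $1$ | $O(\epsilon^{-2})$ evaluations |
| Analytic signal, $\alpha\wedge d\alpha\equiv0$ | $1$ | $e^{O(1/\epsilon)}$ evaluations |
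| Analytic signal, $\alpha\wedge d\alpha\not\equiv0$ | $1$ | $(1/\epsilon)^{\Theta(d)}$ queries |
| Finite chain, response rank $\rho$ | $\rho+1$ | $\tilde O(\epsilon^{-\rho-2})$ samples |
| Finite chain, response rank $\rho\ge1$ | at most $\rho$ | $(1/\epsilon)^{\Omega(d/\rho)}$ queries |

*Table 1: Summary of results. Constants depend on the feedback mechanism and the smoothness bound, but not on $d$.*

### 1.3 Related Work

**Stochastic Optimization with State-dependent Data.** When $h$ is a gradient, [RBG22] obtain $O(\epsilon^{-5})$ samples in our unsquared normalization, and [AL23] analyze projected SGD. Non-gradient fields aligned with the gradient of a given Lyapunov function are treated in [KMMW19]. For strongly convex losses, weak feedback gives a contraction [PZMH20, LW22]. For nonconvex losses, [LW24] reach stability up to a bias determined by the sensitivity of the data. Temporal-difference learning on reversible chains is another case in which a field of the form (3) is a gradient [Oll18]. All of these are sufficient conditions for particular algorithms.

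**Hardness and Mixtures.** Exponential query bounds are known for fixed points [HPV89] and min-max stationarity [BCCH26]. Hardness of performative stability is proved in [ACP+26] by encoding a general vector field in $d$-dimensional data. In our lower bounds the feedback mechanism is prescribed and stays fixed as $d$ grows. Farina and Perdomo [FP26a, FP26b] showed that randomizing over models can avoid such hardness. Their guarantee is an average over the mixture. Definition 2 constrains every deployed model, and our number of models does not depend on $\epsilon$.

**Geometric Tools.** The link between integrability and the absence of improving cycles is classical in demand theory [Deb72, HR79]. We use Haefliger's theorem on analytic foliations [Hae58] and Darboux's theorem on contact forms. Hiding a long path in a continuous problem follows [HPV89, Rub16]. Our landscape combines this with births and deaths of critical points [Cer70] and a shifted cancellation in the style of the Eilenberg–Mazur swindle [Maz59]. The labelling in Appendix C is that of the cubical Sperner lemma [Kuh60].

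## 2 Main Results

### 2.1 Methodology

Algorithm 1 uses estimates $\hat h$ with $\|\hat h(\theta)-h(\theta)\|\le\epsilon/8$, and a Lipschitz constant $L\ge1$ of $h$. It first runs a damped projected iteration. If that fails, it searches the two-dimensional surface between the trajectory and its starting point.

> **Algorithm 1: Descend and Sweep**
>
> **Input:** $\epsilon$, $L$, $N$. Set $\theta_0=0$.
> 1. For $n=0,\dots,N-1$, compute $g_n=\mathcal G(\theta_n,\hat h(\theta_n))$. If $\|g_n\|\le\epsilon/2$, return $\theta_n$. Otherwise set $\theta_{n+1}=\theta_n-g_n/(4L)$.
> 2. For each $n<N$, take an $\epsilon/(8L)$-net of size $O(L^2\epsilon^{-2})$ in the triangle $\operatorname{conv}\{0,\theta_n,\theta_{n+1}\}$. Return any net point $\theta$ with $\|\mathcal G(\theta,\hat h(\theta))\|\le\epsilon/2$.

Algorithm 2 is for finite chains with kernels in a known family $\mathcal P$. Here $\pi(P)$ is the stationary law of $P$, and $\Lambda$ bounds the gradients of the losses.

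> **Algorithm 2: Train and Mix**
>
> **Input:** $\epsilon$, $\mathcal P$. Set $\zeta=\epsilon/(8\Lambda)$, and take a smallest $\zeta$-net $q_1,\dots,q_n$ of $\pi(\mathcal P)$ in $\ell_1$.
> 1. For each $i$, use projected gradient descent to find $\theta^i$ with $\|\mathcal G(\theta^i,\nabla F_{q_i}(\theta^i))\|\le\epsilon/2$.
> 2. Deploy each $\theta^i$ and form an estimate $\hat P_i\in\mathcal P$ of $P_{\theta^i}$.
> 3. Return weights $p$ of smallest support such that $\|\pi(\sum_jp_j\hat P_j)-q_i\|_1\le2\zeta$ whenever $p_i>0$.

### 2.2 Assumptions

Fix $\Lambda\ge1$. A map on $\Theta$ is *regular* if its derivative has operator norm at most $\Lambda$ and is $\Lambda$-Lipschitz. Each theorem uses one of the following two assumptions.

**Assumption 2.1 (Analytic signal).** The set $U\subset\mathbb R^k$ is open and connected, $a:U\to\mathbb R^k$ is real analytic, and $K\subset U$ is compact with nonempty interior. An instance is a regular map $\Phi:\Theta\to K$, and $h$ is given by (3).

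Under this assumption, $h$ has a Lipschitz constant depending only on $(a,K,\Lambda)$. Put $\alpha=\sum_ia_i\,dw_i$. The signal is *integrable* if $\alpha\wedge d\alpha\equiv0$, that is, if for all $i,j,l$,

$$
a_i(\partial_ja_l-\partial_la_j)+a_j(\partial_la_i-\partial_ia_l)+a_l(\partial_ia_j-\partial_ja_i)\equiv0.\tag{5}
$$

**Assumption 2.2 (Finite chain).** The set $\mathcal P$ is a known compact convex set of irreducible $S\times S$ stochastic matrices. An instance consists of regular losses $F(\cdot;1),\dots,F(\cdot;S)$ and a map $\theta\mapsto P_\theta\in\mathcal P$.

The *response rank* of $\mathcal P$ is

$$
\rho=\max_{P\in\mathcal P}\dim\{\pi(P)\Delta:\Delta\in\operatorname{span}(\mathcal P-\mathcal P)\}.
$$

With $Z_P=(\mathrm{Id}-P+\mathbf 1\pi(P))^{-1}$, one has $\pi(P')-\pi(P)=\pi(P')(P'-P)Z_P$. Hence $\pi$ is Lipschitz on $\mathcal P$, and $\rho$ is the largest rank of its derivative along $\mathcal P$. This is the dimension of $\pi(\mathcal P)$.

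A *sample* deploys a point $\theta$, advances the chain by one step, and reveals the new state $s$ and $\nabla F(\theta;s)$. Our lower bounds allow stronger *queries*, which reveal the values and all existing derivatives of the unknown maps at a chosen point. The unknown maps are $\Phi$ under Assumption 2.1, and all the losses together with $\theta\mapsto P_\theta$ under Assumption 2.2. Computation is unrestricted.

### 2.3 A Single Model

**Theorem 2.1.** *Let Assumption 2.1 hold. There are $c,C>0$, depending only on $(a,K,\Lambda)$, such that the following hold for $0<\epsilon\le1/2$.*

*(a) If $a$ is integrable and has no zero in $K$, Step 1 of Algorithm 1 returns an $\epsilon$-stable point within $C\epsilon^{-2}$ iterations.*

*(b) If $a$ is integrable, Algorithm 1 with a suitable $N$ returns an $\epsilon$-stable point after at most $e^{C/\epsilon}$ evaluations of $\hat h$.*

*(c) Suppose $a$ is not integrable, $d\ge8$ and $\epsilon<c$. Any randomized algorithm that finds an $\epsilon$-stable point with probability at least $1/2$ on every instance makes at least $(c/\epsilon)^{d/8}$ queries in the worst case.*

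**Remark 1.** Integrability is much weaker than being a gradient. Every signal with $k\le2$ is integrable, including planar fields with attracting limit cycles. Step 2 of Algorithm 1 handles such signals.

Both of our lower bounds rest on the next lemma. It gives a family of landscapes $G(\cdot,\cdot,t)$ whose near-critical points fall into two classes, distinguished by a smooth marker $I$. Only one class occurs for $t\le0$, and only the other for $t\ge8$. All exceptions lie at the end of a hidden path.

**Lemma 2.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<r\le1/12$, $m\ge1$, $m'\ge0$, and write $x=(x',x'',x''')\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{m'}$. There are a $3r$-separated set $V\subset\mathbb R^m$ with $0\in V$ and $M:=|V|-1\ge(6r)^{-m}$, and a $C^2$ function $I(x,y,t)\in[0,1]$, where $y,t\in\mathbb R$. For each ordering $v_0=0,v_1,\dots,v_M$ of $V$, there is a $C^2$ function $G(x,y,t)$ such that:*

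1. *If $\|\nabla_{x,y}G\|\le c_0$ and $\|x'-v_M\|>r$, then $I\in\{0,1\}$. At such points $I=0$ if $t\le0$, and $I=1$ if $t\ge8$.*
2. *On the ball of radius $R$, the quantities $|G|$, $r\|\nabla G\|$, $r^2\|\nabla^2G\|$, $\|\nabla I\|$ and $\|\nabla^2I\|$ are bounded in terms of $R$ alone.*
3. *If $\|x\|\ge16$, then $\langle\nabla_xG,x\rangle\ge0$ and $\nabla_xI=0$. If $|y|\ge16$, then $y\,\partial_yG\ge0$ and $\partial_yI=0$. If $|t|\ge16$, then $\partial_tG=\partial_tI=0$.*
4. *Near $(x,y,t)$, the function $G$ is determined by the predecessors and successors of the at most two points of $V$ within distance $r$ of $x'$ or $x''$.*

**Outline of the proof of Theorem 2.1.** The iteration traces a curve in $\mathbb R^k$ along which $\alpha$ is negative. Join each point of the trajectory to $0$ by a segment, and map these segments by $\Phi$. Their images lie in a compact family of curves that does not depend on $d$. In a long run two images nearly coincide, which produces a contractible loop along which $\alpha$ is negative. For an integrable signal, Haefliger's theorem forces the contraction to meet a zero of $a$, and Step 2 detects it.

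For a non-integrable signal, Darboux's theorem gives local coordinates in which $\alpha$ restricts to $dz_0+z_1dz_2$. We encode $G$ in $z_0$, the marker in $z_1$, and $t$ in $z_2$. The marker then pushes $t$ up or down at every near-critical point away from the end of the path. The full proofs are in Appendices A and B.

### 2.4 Mixtures of Models

**Theorem 2.2.** *Let Assumption 2.2 hold, with response rank $\rho$. There are $c,C>0$, depending only on $(\mathcal P,\Lambda)$, such that the following hold for $0<\epsilon\le1/2$.*

*(a) With probability at least $1-\epsilon$, Algorithm 2 returns an $\epsilon$-stable mixture of at most $\rho+1$ models. It uses a single trajectory of expected length at most $C\epsilon^{-\rho-2}\log(1/\epsilon)$.*

*(b) Suppose $\rho\ge1$, $d\ge8\rho$ and $\epsilon<c$. Any randomized algorithm that finds an $\epsilon$-stable mixture of at most $\rho$ models with probability at least $1/2$ on every instance with regular $\theta\mapsto P_\theta$ makes at least $(c/\epsilon)^{d/(8\rho)}$ queries in the worst case.*

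**Remark 2.** Part (a) needs no continuity of $\theta\mapsto P_\theta$. In part (b) a single exactly stable model always exists, so the difficulty lies entirely in the search. If the matrices in $\mathcal P$ are aperiodic, the hard instances also satisfy the drift and smoothness conditions of [RBG22], with a constant drift function.

**Outline of the proof of Theorem 2.2.** Part (a) follows from the theorems of Brouwer and Carathéodory. For part (b), we take $\rho$ copies of Lemma 2.1 and use their markers to give each stationary model one of $\rho+1$ labels. The labels push the stationary law towards the vertices of a simplex. The common data law forces all models to have nearly the same $t$-coordinates, and a balance then requires every label to be present. See Appendix C.

## 3 Applications

### 3.1 Strategic Classification

**Corollary 3.1.** *In (2), let each $\ell_i$ be real analytic with nowhere vanishing derivative. Let $\Phi$ range over regular maps into a fixed compact set with nonempty interior. If $n=1$ or all $\ell_i$ are affine, $O(\epsilon^{-2})$ evaluations suffice. In every other case the lower bound of Theorem 2.1(c) holds. In particular, it holds for the logistic loss with two agents.*

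*Proof.* Use the coordinates $m_i=A_i+B_i^2/2$ and $B_i$. Then $n\alpha=\sum_i\ell_i'\,dm_i$, with derivatives of $\ell_i$ evaluated at $m_i+B_i^2/2$. Hence

$$
n^2\,\alpha\wedge d\alpha=\sum_{i\ne j}B_i\,\ell_i''\,\ell_j'\;dm_j\wedge dB_i\wedge dm_i .
$$

The displayed three-forms are linearly independent. So the sum vanishes identically exactly when $n=1$ or all $\ell_i''\equiv0$. The signal has no zeros, and Theorem 2.1 applies. ∎

### 3.2 Populations That Respond to Their Losses

Consider $S$ groups with loss vector $w=(F(\theta;1),\dots,F(\theta;S))$. Suppose the stationary law is an analytic function $\pi(w,\psi)$ of $w$ and of further model outputs $\psi$. Then (3) holds with $\Phi=(w,\psi)$ and $a=(\pi,0)$.

**Corollary 3.2.** *Let Assumption 2.1 hold in this setting. If $\partial_\psi\pi\equiv0$ and $\pi$ satisfies (5) in $w$, then $O(\epsilon^{-2})$ evaluations suffice. Otherwise the lower bound of Theorem 2.1(c) holds.*

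*Proof.* The signal has no zeros, since $\sum_i\pi_i=1$. The coefficient of $d\psi_l\wedge dw_i\wedge dw_j$ in $\alpha\wedge d\alpha$ is $\pm(\pi_i\partial_{\psi_l}\pi_j-\pi_j\partial_{\psi_l}\pi_i)$. Summing the bracket over $i$ shows that these coefficients all vanish exactly when $\partial_\psi\pi=0$. The remaining coefficients are those in (5). ∎

For example, retention rules $\pi_i\propto\nu_i(w_i)$ with positive analytic $\nu_i$, of the kind studied in [HSNL18], are integrable. Any response to an output other than the losses destroys dimension-free complexity for a single model.

## 4 Discussion

Ergodicity controls the cost of estimating the mean field. Whether (1) can then be solved at a dimension-free cost depends on the geometry of the feedback. For one model and an analytic signal, the deciding property is integrability. For mixtures on a finite chain, it is the response rank.

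Our results concern stability, not minimization of $\mathbb E_{\pi_\theta}F(\theta;s)$. The lower bounds concern black-box models, not a particular architecture. We do not know whether the bound $e^{C/\epsilon}$ for signals with zeros can be made polynomial. We also leave open integrable signals that are smooth but not analytic, for which Haefliger's theorem fails.

## A Proofs for Integrable Signals

Let $U'=\{w\in U:a(w)\ne0\}$. By Frobenius' theorem, $\ker\alpha$ defines a real-analytic foliation of $U'$ of codimension one. Locally $\alpha=\omega\,dY$, where $\omega>0$ and $Y$ is the first coordinate of a chart.

**Haefliger's theorem** ([Hae58]; see also [CL85, Chapter VI]). *In a manifold with a real-analytic foliation of codimension one, no smooth closed curve transverse to the leaves is null-homotopic.*

**Lemma A.1.** *Let $\Gamma$ be a closed Lipschitz curve in $U'$ with $\langle a(\Gamma),\Gamma'\rangle\le-c<0$ almost everywhere. Then $\Gamma$ is not null-homotopic in $U'$.*

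*Proof.* Mollify $\Gamma$ periodically. The mollified curve is uniformly close to $\Gamma$, and its derivative averages nearby values of $\Gamma'$. By uniform continuity of $a$ near $\Gamma$, a fine enough mollification is transverse to the leaves and homotopic to $\Gamma$ in $U'$. Haefliger's theorem applies. (The curve can be made embedded by pairing it with a circle in $U'\times\mathbb R^2$, foliated by leaves times $\mathbb R^2$.) ∎

### A.1 The trajectory

Every point returned by Algorithm 1 is $5\epsilon/8$-stable. Suppose Step 1 makes $N$ moves without returning. For $\theta\in[\theta_n,\theta_{n+1}]$, inequality (4) and $\|g_n\|>\epsilon/2$ give

$$
\langle h(\theta),g_n\rangle\ge\|g_n\|^2-\frac\epsilon8\|g_n\|-\frac14\|g_n\|^2\ge\frac12\|g_n\|^2 .
$$

Parametrize the polygonal trajectory by arclength as $\theta(t)$, $0\le t\le T$, and put $\Gamma(t)=\Phi(\theta(t))$. Then, almost everywhere,

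$$
\|\Gamma'\|\le\Lambda,\qquad
\langle a(\Gamma),\Gamma'\rangle=\langle h(\theta),\theta'\rangle\le-\frac\epsilon4,
\qquad\text{and}\qquad T\ge\frac{N\epsilon}{8L}.\tag{6}
$$

Define the *spokes* $\beta_t(u)=\Phi(u\theta(t))$ for $u\in[0,1]$. They are $\Lambda$-Lipschitz curves in $K$.

For $\zeta\le1$, all such curves can be divided into at most $e^{C/\zeta}$ classes of diameter at most $\zeta$ in the uniform norm. To see this, sample a curve at $O(1/\zeta)$ equally spaced times and round the values to a grid of mesh proportional to $\zeta$. There are $O(\zeta^{-k})$ choices for the first value and $O(1)$ for each later one. The constants do not involve $d$.

### A.2 Proof of Theorem 2.1(b)

Suppose Step 2 also fails. By (4), $\|h\|>3\epsilon/8$ at all net points, so $\|h\|>\epsilon/4$ on all the triangles. Therefore $\|a\|>\epsilon/(4\Lambda)$ on every spoke. Take $\zeta=c_1\epsilon$, with $c_1$ small enough that the $\zeta$-neighbourhood of every spoke lies in $U'$.

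For a suitable $N=e^{O(1/\epsilon)}$, the length $T$ exceeds the number of classes. So two integers $t_1<t_2$ in $[0,T]$ have spokes in the same class. For $t\in[t_1,t_2]$ and $u\in[0,1]$, set

$$
\Gamma_u(t)=\beta_t(u)-\frac{t-t_1}{t_2-t_1}\big(\beta_{t_2}(u)-\beta_{t_1}(u)\big).
$$

Each $\Gamma_u$ is a closed curve in $U'$, and $\Gamma_0$ is constant. Hence $\Gamma_1$ is null-homotopic in $U'$.

Since $t_2-t_1\ge1$, both $\|\Gamma_1-\Gamma\|$ and $\|\Gamma_1'-\Gamma'\|$ are at most $\zeta$. By (6),

$$
\langle a(\Gamma_1),\Gamma_1'\rangle\le-\epsilon/4+C\zeta\le-\epsilon/8
$$

when $c_1$ is small. This contradicts Lemma A.1. The algorithm therefore returns a point, after $O(N\epsilon^{-2})=e^{O(1/\epsilon)}$ evaluations. ∎

### A.3 Proof of Theorem 2.1(a)

Now $K\subset U'$. Cover $K$ by finitely many charts $O\subset U'$ with convex image, on which $\alpha=\omega\,dY$, $0<\omega\le C_1$ and $|Y|\le C_1$. Choose a constant $\zeta\le1$ such that every closed ball of radius $2\zeta$ centred in $K$ lies in one chart.

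Put $\ell=\zeta/\Lambda$. Group the times $t\in\{0,\ell,2\ell,\dots\}$ with $t+\ell\le T$ by the class of their spokes. The number of groups is bounded independently of $\epsilon$ and $d$.

Fix a group. The arcs $\Gamma([t,t+\ell])$ of its members lie in one ball of radius $2\zeta$ centred in $K$, hence in one chart $O$. By (6), each member satisfies

$$
Y(\Gamma(t+\ell))\le Y(\Gamma(t))-\frac{\ell\epsilon}{4C_1}.\tag{7}
$$

We claim that any two members $t_1<t_2$ satisfy

$$
Y(\Gamma(t_2))\le Y(\Gamma(t_1+\ell)).\tag{8}
$$

Suppose not. Then $Y$ decreases at a constant rate along the segment from $\Gamma(t_2)$ to $\Gamma(t_1+\ell)$ that is straight in the chart. Appending this segment to $\Gamma|_{[t_1+\ell,t_2]}$ gives a loop as in Lemma A.1.

Since $O$ is simply connected, this loop is homotopic in $U'$ to $\Gamma|_{[t_1,t_2]}$ closed by a Euclidean segment. To contract the latter, follow $t\mapsto\beta_t(u)$ on $[t_1,t_2]$, close it by the segment from $\beta_{t_2}(u)$ to $\beta_{t_1}(u)$, and let $u$ decrease from $1$ to $0$. These loops stay within $\zeta$ of $K$, hence in $U'$. This contradicts Lemma A.1 and proves (8).

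By (7), (8) and $|Y|\le C_1$, each group has $O(1/\epsilon)$ members. Thus $T=O(1/\epsilon)$, and (6) gives $N=O(\epsilon^{-2})$. ∎

## B Proofs for Non-integrable Signals

### B.1 Proof of Theorem 2.1(c)

We first record two elementary lemmas. A *neighbour query* at $v\in V$ returns its predecessor and successor in the ordering, where they exist.

**Lemma B.1.** *Order $V\setminus\{0\}$ uniformly at random. An algorithm making $n<M/4$ neighbour queries queries $v_M$ with probability less than $1/2$.*

*Proof.* Until $v_M$ is queried, the answers say exactly that some $j\le2n$ pairs are consecutive. These pairs divide $V$ into a segment containing $0$ and $M-j$ other segments, whose order is conditionally uniform. The next query is therefore $v_M$ with probability at most $1/(M-2n)$. Finally, $n/(M-2n)<1/2$. ∎

**Lemma B.2.** *Split the coordinates into $\ell$ blocks. Let $v:\Theta\to\mathbb R^d$ be $L$-Lipschitz, with $\langle v_b(\theta),\theta_b\rangle\ge0$ for every block $b$ such that $\|\theta_b\|\ge\ell^{-1/2}$. If $\|\mathcal G(\theta,v(\theta))\|\le\epsilon$, then $\|v(\theta)\|\le(1+\sqrt\ell(1+L))\epsilon$.*

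*Proof.* Let $\theta^+=\Pi(\theta-v(\theta))$. Then $\theta-v(\theta)=(1+\beta)\theta^+$ with $\beta\ge0$, and $\beta=0$ unless $\|\theta^+\|=1$. Hence

$$
\|v(\theta)+\beta\theta^+\|\le\epsilon,\qquad\|v(\theta^+)+\beta\theta^+\|\le(1+L)\epsilon .
$$

If $\beta>0$, some block of $\theta^+$ has norm at least $\ell^{-1/2}$. Taking the inner product with that block in the second inequality gives $\beta\le\sqrt\ell(1+L)\epsilon$. The first inequality completes the proof. ∎

*Proof of Theorem 2.1(c).* By analyticity, $\alpha\wedge d\alpha\ne0$ at some interior point $w_0$ of $K$. So $\alpha$ restricts to a contact form near $w_0$ on some three-dimensional affine subspace. Darboux's theorem [Gei08, Theorem 2.5.1] gives a smooth map $\Psi$ from a neighbourhood of $0\in\mathbb R^3$ into $K$ with

$$
\Psi^*\alpha=dz_0+z_1\,dz_2 .
$$

**The instance.** Let $R=32$ and write $R\theta=(x,y,t,z)$, with $x\in\mathbb R^{d-3}$. Apply Lemma 2.1 with $m=\lfloor(d-3)/2\rfloor\ge d/4$ and a radius $r$ chosen below. Define

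$$
W(t)=R\operatorname{dist}(t,[-1,9])^3,\tag{9}
$$

$$
f=r^2G+\tfrac12(z-2I+1)^2+W(t),\qquad\Phi(\theta)=\Psi(\lambda^2f,\lambda z,\lambda t).
$$

By Lemma 2.1(2), $f$ and its first two derivatives are bounded by absolute constants. So for a small fixed $\lambda>0$, depending only on $(a,K)$, the map $\Phi$ is well defined and regular. Its mean field is $h=R\lambda^2H$, where

$$
H=\nabla_{x,y,t,z}f+z\,e_t
$$

and $e_t$ is the unit vector in the $t$ direction.

**Stable points reveal $v_M$.** Each of the four blocks $x,y,t,z$ has nonnegative inner product with its part of $H$ once its norm reaches $16=R/2$. For $x$ and $y$, this is Lemma 2.1(3). For $z$, use $H_z=z-2I+1$. For $|t|\ge16$, use $H_t=W'(t)+z$ and $|W'(t)|\ge147R>|z|$.

By Lemma B.2, an $\epsilon$-stable point has $\|H\|\le C\epsilon$. The components of $H$ satisfy

$$
H_{x,y}=r^2\nabla_{x,y}G-2H_z\nabla_{x,y}I,
$$

$$
H_t=r^2\partial_tG+(1-2\partial_tI)H_z+W'(t)+2I-1 .
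$$

Therefore, with constants independent of $r$ and $d$,

$$
r^2\|\nabla_{x,y}G\|\le C_2\epsilon,\qquad|W'(t)+2I-1|\le C(r+\epsilon).\tag{10}
$$

Choose $r^2=C_2\epsilon/c_0$. Suppose $\|x'-v_M\|>r$. Then Lemma 2.1(1) gives $2I-1=\pm1$ and $W'(t)(2I-1)\ge0$. Hence $|W'(t)+2I-1|\ge1$, which contradicts (10) for small $\epsilon$. Every $\epsilon$-stable point thus has $\|x'-v_M\|\le r$, and this identifies $v_M$.

**Counting queries.** By Lemma 2.1(4), an algorithm with $n$ queries can be simulated with $2n$ neighbour queries. If it succeeds, one more neighbour query reaches $v_M$. Lemma B.1 gives

$$
2n+1\ge M/4\ge\tfrac14(36r^2)^{-m/2}.
$$

Since $m/2\ge d/8\ge1$, this yields $n\ge(c/\epsilon)^{d/8}$ for a sufficiently small $c$. ∎

### B.2 Proof of Lemma 2.1

The landscape is a parabola in $y$ with small wells cut into its slope. As $t$ grows, a well appears at each interior vertex of the path and splits in two. The upper well moves to the next vertex, merges with the lower well there, and the merged well disappears. The origin supplies the first upper well, and the last one is left over at $v_M$.

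**Profiles.** Let $b(u)=(1-u^2)_+^3$. Let $\sigma$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put $\sigma_j(t)=\sigma(t-j)$. Define

$$
D_0(y)=-\kappa\, b\Big(\frac{y-8}7\Big),\quad
D_1(y)=-\kappa\, b\Big(\frac{y-3}2\Big),\quad
D_2(y)=-\kappa\, b\Big(\frac{y-8}2\Big).
$$

Their supports are $[1,15]$, $[1,5]$ and $[6,10]$. Since $b'>0$ on $(-1,0)$, we can fix an absolute constant $\kappa$ such that

$$
y+D_0'(y)\le-1\ \text{ on }[2,7],\qquad2+D_1'(2)\le-1,\qquad7+D_2'(7)\le-1.\tag{11}
$$

Put $\mu(t)=8(1-\sigma_0(t))$, $\nu(t)=1-\sigma_1(t)$, and

$$
B(y,t)=(\sigma_2-\sigma_3+\sigma_6-\sigma_7)\,D_0(y)+(\sigma_3-\sigma_6)\,(D_1(y)+D_2(y)).
$$

Then $B\le0$, and $B=0$ for $t\notin(2,8)$. For $t\in[3,7]$, it is a convex combination of $D_0$ and $D_1+D_2$. It equals $D_0$ at $t=3$ and $t=7$, and equals $D_1+D_2$ for $t\in[4,6]$.

**The landscape.** Let $V$ consist of $0$ and a maximal $3r$-separated subset of the ball of radius $1/2$ about $\frac32e_1$ in $\mathbb R^m$. Comparing volumes gives $M\ge(6r)^{-m}$. Put $\bar v_i=(v_i,v_i,0)$ and, for $0\le i<M$,

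$$
\gamma_i(t)=\big(v_i+\sigma_5(t)(v_{i+1}-v_i),\ v_i+\sigma_4(t)(v_{i+1}-v_i),\ 0\big).
$$

Thus $\gamma_i=\bar v_i$ for $t\le4$, and $\gamma_i=\bar v_{i+1}$ for $t\ge6$. Its first block is $v_i$ for $t\le5$, and its second block is $v_{i+1}$ for $t\ge5$. So the points $\gamma_i(t)$ are $3r$-separated at every time. With $A(x)=b(\|x\|/r)$, define

$$
\begin{aligned}
G={}&\tfrac12(y-\mu(t))^2+\nu(t)\sqrt{r^2+\|x\|^2}\\
&+\sum_{i=0}^{M-1}A(x-\gamma_i(t))\,D_2(y)+\sum_{i=1}^{M-1}A(x-\bar v_i)\,\big(B(y,t)-D_2(y)\big).
\end{aligned}\tag{12}
$$

**The marker.** For a small absolute constant $\delta\in(0,1)$, let

$$
I_0=\sigma\Big(\frac{7-y}\delta\Big)\sigma\Big(\frac t\delta\Big),
$$

$$
I_1=\sigma(3-4y)+\sigma\Big(\frac{y-2}\delta\Big)\sigma\Big(\frac{7-y}\delta\Big)\sigma\Big(\frac{t-3}\delta\Big)\sigma\Big(\frac{7-t}\delta\Big).
$$

Set $I=\chi I_0+(1-\chi)I_1$, where $\chi(x)=\sigma(2-4\|x\|^2)$. Then $I=I_0$ within distance $r$ of $x=0$, and $I=I_1$ within distance $r$ of any $\bar v_i$ with $i\ge1$.

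Define the slopes $Q_0=y-\mu(t)+D_2'(y)$ and $Q_1=y+\partial_yB(y,t)$. For small $\delta$,

$$
|Q_j|<\tfrac12\ \Longrightarrow\ I_j\in\{0,1\},\qquad j=0,1.\tag{13}
$$

To prove this for $j=0$, suppose $0<I_0<1$. Either $7-\delta<y<7$, or $y<7$ and $0<t<\delta$. In the first case, (11) and continuity give $Q_0\le-1/2$. In the second, $D_2'(y)\le0$, so $Q_0\le7-\mu(\delta)\le-1/2$.

For $j=1$, suppose $0<I_1<1$. Either $1/2<y<3/4$, where $Q_1=y$, or $(y,t)$ is within $\delta$ of the boundary of $[2,7]\times[3,7]$. On that boundary $Q_1\le-1$ by (11), so $Q_1\le-1/2$ nearby. This proves (13).

**Properties 2–4.** Near any point, at most one term of each sum in (12) is nonzero. The first two derivatives of $A$ have operator norms $O(1/r)$ and $O(1/r^2)$. Those of $\sqrt{r^2+\|x\|^2}$ are at most $1$ and $1/r$, and those of $\gamma_i$ and $I$ are $O(1)$. This gives property 2.

Both sums vanish when $\|x\|\ge4$ or $y\notin[1,15]$. Also $0\le\mu\le8$, and nothing depends on $t$ outside $[0,8]$. Property 3 now follows from the formulas.

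A term of the first sum vanishes near $(x,y,t)$ unless $\|x'-v_i\|\le r$ or $\|x''-v_{i+1}\|\le r$. A term of the second vanishes nearby unless $\|x'-v_i\|\le r$. This gives property 4.

**A single well.** Fix $t$, and suppose that near $(x,y)$,

$$
G=\tfrac12(y-\mu)^2+\nu\sqrt{r^2+\|x\|^2}+A(x-w)D(y),\tag{14}
$$

where $D\in\{D_1,D_2,B(\cdot,t)\}$ and either $w=0$ or $\nu=0$. We claim that, for a small absolute $c_0$, the bound $\|\nabla_{x,y}G\|\le c_0$ implies one of the following:

- *(well)* $\|x-w\|<r$ and $|y-\mu+D'(y)|<1/2$;
- *(background)* $\nu<1$ and $|y-\mu|<1/2$.

Put $u=\|x-w\|/r$. Both contributions to $\nabla_xG$ point away from $w$, so

$$
\|\nabla_xG\|=\frac{\nu u}{\sqrt{1+u^2}}+\frac{|b'(u)|\,|D(y)|}r,\qquad\partial_yG=y-\mu+b(u)D'(y).
$$

Let $C_0\ge1$ be an absolute bound on $|D'|$ and $|D''|$. Since $D\le0$ on $\mathbb R$, Taylor's inequality gives $D'^2\le2C_0|D|$. Take $c_0<1/4$.

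If $b(u)\ge1-1/(4C_0)$, the well alternative holds. Otherwise $u$ is bounded away from zero, so a small $c_0$ forces $\nu<1$. It remains to show $|b(u)D'(y)|\le1/4$. This is immediate if $b(u)\le1/(4C_0)$. In the intermediate range $|b'(u)|$ is bounded below. Then $|D(y)|=O(c_0)$, so $|D'(y)|=O(\sqrt{c_0})\le1/4$. This proves the claim.

**Property 1.** In the background alternative, $\nu<1$ gives $t>1$, so $\mu=0$ and $|y|<1/2$. There $I_0=I_1=1$, and property 1 holds. It remains to check that (14) always applies and to treat the well alternative. In each case below, $w$ is the nearest centre in the relevant $3r$-separated family.

*Case $t\le4$.* The sums in (12) reduce to

$$
A(x)D_2+\sum_{i=1}^{M-1}A(x-\bar v_i)B.
$$

For $t\le2$ only the first term is present, and for $t\ge2$ we have $\nu=\mu=0$. So (14) applies. In the well at $0$, we have $I=I_0$ and $|Q_0|<1/2$. Hence $I\in\{0,1\}$ by (13), and $I=0$ if $t\le0$. In any other well $t>2$, $I=I_1$ and $|Q_1|<1/2$, so again $I\in\{0,1\}$.

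*Case $4\le t\le6$.* The sums are

$$
\sum_{i=0}^{M-1}A(x-\gamma_i)D_2+\sum_{i=1}^{M-1}A(x-\bar v_i)D_1 .
$$

If $y<11/2$, only the second family is present. In one of its wells, $I=I_1$ and $|Q_1|<1/2$. If $y\ge11/2$, only the first family is present. There $I_0=I_1$, so in one of its wells $I=I_0$ and $|Q_0|<1/2$. In both situations (13) gives $I\in\{0,1\}$.

*Case $t\ge6$.* The sums are

$$
\sum_{i=1}^{M-1}A(x-\bar v_i)B+A(x-\bar v_M)D_2 .
$$

The last term vanishes near our point, because $\|x'-v_M\|>r$. In any other well, $I=I_1$ and $|Q_1|<1/2$, so $I\in\{0,1\}$. If $t\ge8$, then $Q_1=y$, and hence $I=1$. ∎

## C Proofs for Mixtures

### C.1 Proof of Theorem 2.2(a)

**The net.** The map $\pi$ is rational on the affine hull of $\mathcal P$. Its generic rank there is $\rho$, because $\mathcal P$ has nonempty relative interior. So the irreducible stochastic matrices in this hull are mapped onto a bounded semialgebraic set of dimension at most $\rho$. Such a set has covering number $O(\zeta^{-\rho})$ [YC04, Chapter 5]. Hence $n=O(\epsilon^{-\rho})$.

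**Samples.** By compactness and irreducibility, the expected time to visit all states is bounded uniformly over $P\in\mathcal P$ and the initial state. Holding $\theta$ fixed therefore reveals every $\nabla F(\theta;s)$ in $O(1)$ expected samples. Each $F_{q_i}$ is $\Lambda$-smooth and varies by at most $2\Lambda$ on $\Theta$. So each run of projected gradient descent takes $O(\epsilon^{-2})$ expected samples.

In Step 2, hold $\theta^i$ fixed until $C\epsilon^{-2}\log(1/\epsilon)$ transitions out of each state have been seen. Estimate each row from that many transitions, and project the result onto $\mathcal P$. Successive transitions out of a given state are independent. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$,

$$
\|\hat P_i-P_{\theta^i}\|_F\le\zeta/L_\pi\quad\text{for all }i.\tag{15}
$$

Here $L_\pi\ge1$ is a Lipschitz constant of $\pi$ from the Frobenius norm to $\ell_1$. Summing over $i$ gives the stated expected length. Step 3 uses no samples and does not involve $d$.

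**Weights with small support.** On $\pi(\mathcal P)$, define continuous probability weights

$$
\varphi_i(q)\propto(2\zeta-\|q-q_i\|_1)_+ .
$$

By Brouwer's theorem, the map $p\mapsto\varphi(\pi(\sum_ip_i\hat P_i))$ has a fixed point $p$ in the simplex. Put $\hat P=\sum_ip_i\hat P_i$ and $\hat q=\pi(\hat P)$. Then $\|\hat q-q_i\|_1\le2\zeta$ whenever $p_i>0$.

The vectors $\hat q\hat P_i-\hat q=\hat q(\hat P_i-\hat P)$ lie in a linear space of dimension at most $\rho$, and their $p$-average is zero. By Carathéodory's theorem, they also average to zero under weights $p'$ supported on at most $\rho+1$ indices of the support of $p$. So $\hat q$ is the unique stationary law of $\sum_ip_i'\hat P_i$. Step 3 therefore returns at most $\rho+1$ models.

**Stability.** Let $q$ be the true stationary law of the returned mixture. By (15), $\|q-q_i\|_1\le3\zeta$ for each of its models. Therefore

$$
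\|\mathcal G(\theta^i,\nabla F_q(\theta^i))\|\le\epsilon/2+3\Lambda\zeta\le\epsilon.\qquad∎
$$

### C.2 Proof of Theorem 2.2(b)

**Coordinates on the stationary laws.** Rank is lower semicontinuous, so $D\pi$ has rank $\rho$ at some $P^0$ in the relative interior of $\mathcal P$. Choose $\Delta_1,\dots,\Delta_\rho\in\operatorname{span}(\mathcal P-\mathcal P)$ with linearly independent images under $D\pi(P^0)$. The entries of each image sum to zero, so these images together with $\pi(P^0)$ are linearly independent.

Taking dual vectors gives a function $\psi:\{1,\dots,S\}\to\mathbb R^\rho$ such that, for small $u\in\mathbb R^\rho$,

$$
P(u):=P^0+\sum_iu_i\Delta_i\in\mathcal P,\qquad\mathbb E_{\pi(P(u))}\psi=u+O(\|u\|^2).\tag{16}
$$

**The instance.** Put $R=16\sqrt{3\rho}$ and $m=\lfloor d/(2\rho)\rfloor-1\ge d/(4\rho)$. Write $R\theta=(x_i,y_i,t_i)_{i\le\rho}$, where each $x_i$ has dimension at least $2m$. Apply Lemma 2.1 to each triple with the same ordering of $V$, obtaining $G^{(i)}$ and $I^{(i)}$. Let $t=(t_1,\dots,t_\rho)$, let $W$ be as in (9), and define

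$$
\xi=\sum_{i=1}^\rho I^{(i)}\prod_{l<i}(1-I^{(l)})\,e_i-\prod_{l=1}^\rho(1-I^{(l)})\,\mathbf 1\ \in\mathbb R^\rho .
$$

The kernel and losses are

$$
P_\theta=P(\lambda(t-\xi)),\qquad
F(\theta;s)=\lambda^2\sum_{i=1}^\rho\Big(r^2G^{(i)}+\tfrac12t_i^2+W(t_i)\Big)-\lambda\langle t,\psi(s)\rangle .
$$

For all small $\lambda>0$, these maps are regular and $P_\theta\in\mathcal P$. The constants below are independent of $\lambda$, $r$ and $d$.

**All models have nearly the same $t$.** Take an $\epsilon$-stable mixture of at most $\rho$ models, and use bars for averages over it. Its kernel is $P(\lambda(\bar t-\bar\xi))$. By (16), its stationary law $q$ satisfies

$$
\mathbb E_q\psi=\lambda\tau,\qquad\tau=\bar t-\bar\xi+O(\lambda).\tag{17}
$$

Thus

$$
F_q=\lambda^2\sum_i\Big(r^2G^{(i)}+\tfrac12t_i^2+W(t_i)-\tau_it_i\Big).
$$

For small $\lambda$ we have $|\tau_i|\le R+2$, whereas $|W'(t_i)|\ge147R$ when $|t_i|\ge16$. Together with Lemma 2.1(3), this shows that Lemma B.2 applies to $\nabla F_q$ with $3\rho$ blocks. So every model in the mixture has $\|\nabla F_q\|\le C_3\epsilon$.

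Choose $r^2=C_3\epsilon/(c_0\lambda^2)$. Then every model satisfies, for all $i$,

$$
\|\nabla_{x_i,y_i}G^{(i)}\|\le c_0,\qquad|t_i+W'(t_i)-\tau_i|\le Cr .
$$

Let $t_i^*$ solve $t_i^*+W'(t_i^*)=\tau_i$. Since $W'$ is nondecreasing, every model has $|t_i-t_i^*|\le Cr$, which is at most $1$ for small $r$. Substituting into (17) gives

$$
|W'(t_i^*)+\bar\xi_i|\le C_4(\lambda+r).\tag{18}
$$

**Every label is needed.** Suppose no model has a block $x_i'$ within distance $r$ of $v_M$. By Lemma 2.1(1), all markers then equal $0$ or $1$. Label each model by the first $i$ with $I^{(i)}=1$, or by $0$ if there is none. Let $\omega_0,\dots,\omega_\rho$ be the total weights of the labels, so that $\bar\xi_i=\omega_i-\omega_0$.

- If $W'(t_i^*)<0$, then $t_i^*<-1$. Every model has $t_i\le0$ and hence $I^{(i)}=0$. So $\omega_i=0$ and $\bar\xi_i\le0$.
- If $W'(t_i^*)>0$, then $t_i^*>9$. Every model has $t_i\ge8$ and hence $I^{(i)}=1$. So $\omega_0=0$ and $\bar\xi_i\ge0$.

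The two terms in (18) thus never have opposite signs, and $|\omega_i-\omega_0|\le C_4(\lambda+r)$ for every $i$. There are at most $\rho$ models, so one of the $\rho+1$ labels has weight zero. Hence

$$
1=\sum_{i=0}^\rho\omega_i\le2(\rho+1)C_4(\lambda+r).
$$

This fails once $\lambda$ is fixed small enough and $\epsilon$, hence $r$, is small. So one of the at most $\rho^2$ blocks $x_i'$ in the mixture identifies $v_M$.

**Counting queries.** Each query can be answered with $2\rho$ neighbour queries. For an algorithm with $n$ queries, Lemma B.1 gives

$$
2\rho n+\rho^2\ge M/4\ge\tfrac14(36r^2)^{-m/2}.
$$

Since $m/2\ge d/(8\rho)\ge1$, we obtain $n\ge(c/\epsilon)^{d/(8\rho)}$ for a sufficiently small $c$. ∎
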